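# Cauchy Limit Laws and Divergence for Averages of LRP Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behaviour of averages of LRP-$\gamma$ attribution maps, as used in SmoothLRP and in test-time augmentation. The main result holds for arbitrary weights, all standard architectures and augmentations, and almost every choice of the layer-wise parameters $\gamma_l$. Exactly two cases occur. Either the attributions are bounded and their averages converge at rate $m^{-1/2}$. Or they have no expectation, and the centred average of $m$ maps, divided by $(\log m)^{k-1}$, converges to a multivariate Cauchy law. The integer $k$ counts the layers that can produce a pole at the same input. For $k\ge2$, more samples make the result worse, and two independent $\ell_2$-normalized averages become uncorrelated. In a family of random convolutional networks with GELU, SiLU or leaky ReLU activations, $k$ equals the depth $n$ for every finite $\gamma$. There, the usual $\epsilon$-stabilizer needs more than $\epsilon^{-n}$ samples. Finally, we show that the missing expectation exists as a principal value, and we give a relevance conserving rule that estimates it at any polynomial rate slower than $m^{-1/2}$.

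## 1 Introduction

Attribution maps are used to check which parts of an input led to a prediction. A single map can be noisy, so maps are often averaged over noisy or photometrically altered copies of the input [4, 5]. This practice assumes that the average settles down as copies are added.

For Layer-wise relevance propagation (LRP) [2], Binder, Takmil-Homayouni and Dogan [1] justified this assumption with value bounds and Hoeffding's inequality. Their bound for LRP-$\beta$ is unconditional. Their bound for LRP-$\gamma$ [3] requires $\gamma$ to be large relative to the ratio of negative to positive contributions at every neuron. Under Gaussian noise no finite $\gamma$ meets this requirement. They observed outliers for LRP-$\gamma$, and they left the $\ell_2$-normalized case open. We analyze both the unnormalized and the normalized average without that requirement.

- We prove a limit theorem for arbitrary weights, including trained ones. There is no regime between bounded attributions and failure of the law of large numbers. In the second case we identify the rate of divergence and the limit law (Theorems 3 and 5).

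- We show that divergence is typical in a natural family of convolutional networks, with a rate that grows with depth. A large $\gamma$ does not prevent it, and a small stabilizer ends it only after a number of samples exponential in the depth (Theorem 7).

- We identify a finite quantity that replaces the expectation, and we estimate it at nearly the Hoeffding rate (Theorem 8).

## 2 Related Work

Convergence at rate $m^{-1/2}$ was shown for SmoothGrad in [6] and for LRP in [1]. Both arguments need bounded attributions. Products of LRP matrices were used earlier to study rank collapse [7], and continuity of LRP maps is treated in [8].

It has been known since [2] that small denominators produce large relevance scores. Remedies include the $\epsilon$-stabilizer [2], relative LRP [9], and a generalized $\gamma$-rule that depends on the sign of the activation [10, 11]. We know of no earlier limit theorem for averages of unbounded LRP attributions.

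Cauchy limits for averages of reciprocals are classical [12] and also occur for resolvents [13]. Cauchy limits with logarithmic normalization appear in small divisor problems [14, 15]. Watanabe [16] brought desingularization to learning theory, and [17] uses o-minimality to handle general networks. Our main geometric tool is a triangulation theorem of Pawłucki [18]. The moment conditions in Theorem 8 are borrowed from higher-order kernel estimation [21].

## 3 The problem setup: Averages over random augmentations

Let $X$ be a random augmentation of a fixed sample in $\mathbb R^d$, and let $A(X)\in\mathbb R^d$ be its attribution map. For independent copies $X^{(i)}$ put
$$\bar A_m=\frac1m\sum_{i=1}^mA(X^{(i)}).$$
Let $\bar A_m'$ be an independent copy of $\bar A_m$. As in [1], we compare the two by
$$s_{1,m}=\|\bar A_m-\bar A'_m\|_2,\qquad s_{2,m}=\left\|\frac{\bar A_m}{\|\bar A_m\|_2}-\frac{\bar A'_m}{\|\bar A'_m\|_2}\right\|_2 .$$

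### 3.1 Base quantities and Notation

#### 3.1.1 LRP

The network has $n$ layers and feature maps $z^{(0)}=x,z^{(1)},\dots$ Neuron $a$ of layer $l$ receives the contributions $y_{ab}=w_{ab}z^{(l-1)}_b$. Write $y^\pm=\max(\pm y,0)$ and
$$P_a=\sum_by^+_{ab},\qquad Q_a=\sum_by^-_{ab},\qquad S_a=P_a+Q_a .$$
The $\gamma$-rule, in the form analyzed in [1], has a parameter $\gamma_l>0$ and the matrix
$$M^{(l)}_{ba}=\frac{(1+\gamma_l)y^+_{ab}-y^-_{ab}}{D_a},\qquad D_a=(1+\gamma_l)P_a-Q_a. \tag{1}$$
If $S_a=0$, column $a$ is a fixed probability vector. For a probability vector $q$ on the outputs, the attribution map is
$$A=M^{(1)}M^{(2)}\cdots M^{(n)}q.$$

Any layer may instead use another bounded matrix $M^{(l)}(x)$ whose columns sum to one. This covers composites with LRP-$\beta$, pooling, and attention with fixed attention weights in the backward pass. Skip connections are represented by copying neurons. Biases may be left out of (1), as in [1], or treated as constant inputs. The entries of $A$ always sum to one.

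#### 3.1.2 Networks and augmentations

**Definition 1 (Tame).** A set or function is *tame* if it is definable in the structure generated by real arithmetic, restricted analytic functions, $\exp$ and $\operatorname{erf}$.

This structure is o-minimal [20]. We use the basic properties of such structures from [19].

Throughout, we assume that the network and the rules are tame, and that $X=T(U)$ with $T$ tame and $U$ uniform on a cube $(0,1)^p$. Tameness is preserved by composition, inversion and case distinction. The assumption therefore covers ReLU, GELU, SiLU, tanh, softmax and normalization layers. It also covers Gaussian noise, clipping, photometric distortions and finite mixtures of these. Nothing is assumed about the weights.

## 4 Analysis of Poles

We first separate the bounded part of (1) from its singular part. For a neuron $a$ of layer $l$ define
$$\tau_l=\frac{1+\gamma_l}{2+\gamma_l}\in(\tfrac12,1),\qquad\theta_a=\frac{Q_a}{S_a}\in[0,1],\qquad\Delta_a=\tau_l-\theta_a .$$
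We call $a$ *critical* at $x$ if $\Delta_a(x)=0$.

**Lemma 2 (Pole decomposition).** We have
$$M^{(l)}=K^{(l)}+V^{(l)}\operatorname{diag}(1/\Delta_a),\qquad K_{ba}=\frac{|y_{ab}|}{S_a},\quad V_{ba}=\frac{\theta_ay^+_{ab}-(1-\theta_a)y^-_{ab}}{S_a}. \tag{2}$$
The columns of $K$ are probability vectors. The columns of $V$ sum to zero and have $\ell_1$-norm at most $1/2$. None of $K,V,\theta$ depends on $\gamma$.

*Proof.* Multiply the numerator and denominator of (1) by $(1-\tau_l)/S_a$. The denominator becomes $\Delta_a$, and the numerator becomes $\Delta_aK_{ba}+V_{ba}$. The positive and negative parts of column $a$ of $V$ both have mass $\theta_a(1-\theta_a)$. ∎

For neurons with $S_a=0$, and for layers with a bounded rule, we set $\theta_a=0$, $V=0$ and $K=M$. At a critical neuron we read $1/0$ as $0$.

This decomposition already gives a dichotomy when all layers share one parameter.

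**Theorem 3 (Bounded, or without expectation).** Let $\gamma_1=\dots=\gamma_n=\gamma$. For all but finitely many $\gamma>0$, exactly one of the following holds.

(a) $A(X)$ is bounded almost surely by a constant. Then $s_{1,m}$ and $s_{2,m}$ are $O_P(m^{-1/2})$.

(b) There is $c>0$ with $\Pr(\|A(X)\|_2>t)\ge c/t$ for all large $t$. Then $A(X)$ has no expectation, and $\lim_{\eta\to0}\limsup_m\Pr(s_{1,m}\le\eta)=0$.

The proof is in Appendix A.1.

**Discussion:** A critical neuron has $Q_a>P_a$. In a feed-forward ReLU network without biases, such a neuron receives no relevance as long as the explained output is positive. With GELU, SiLU, residual branches or positive biases it can receive relevance.

The hypothesis of [1, Lemma 8] is $Q_a<\gamma^{1/2}P_a$ whenever $P_a>0$, which excludes critical neurons. Under Gaussian noise it fails with positive probability at every first-layer neuron with two nonzero weights.

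Theorem 3 uses one pole at a time. It does not capture the multiplication of poles across layers, which determines the behaviour of the average.

## 5 Analysis of Limit Laws and Divergence Speed

Neurons of one layer may share a value of $\theta$, and their poles may cancel. To account for this, fix an order on the neurons. If $a$ is the first neuron of its layer with the value $\theta_a(x)$, let $\Pi_a(x)$ be the coordinate projection onto all neurons of that layer with this value. Otherwise let $\Pi_a(x)=0$.

**Definition 4 (Residue and pole order).** A *selection* $J$ is a set containing at most one neuron from each layer. Its *residue* $R_J(x)\in\mathbb R^d$ is the product $M^{(1)}\cdots M^{(n)}q$ with $M^{(l)}$ replaced by $V^{(l)}\Pi_a$ whenever $J$ contains a neuron $a$ of layer $l$. The *pole order* $k\in\{0,\dots,n\}$ is the largest size of a selection such that
$$\Pr\big(R_J(X)\ne0,\ |\Delta_a(X)|<\eta\text{ for all }a\in J\big)>0\quad\text{for every }\eta>0 .$$

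**Theorem 5 (Limit law for averages of LRP attributions).** Fix the network, its weights and the augmentation. For Lebesgue-almost every $(\gamma_1,\dots,\gamma_n)\in(0,\infty)^n$ the following holds.

(a) If $k=0$, then $A(X)$ is bounded almost surely by a constant.

(b) If $k\ge1$, then for every $\xi\in\mathbb R^d$ the limit
$$\rho(\xi)=\lim_{\eta\to0}\frac1{(2\eta)^k}\sum_{|J|=k}\mathbb E\Big[|\xi\cdot R_J(X)|\ \mathbf 1\big\{\max_{a\in J}|\Delta_a(X)|<\eta\big\}\Big]$$
exists. It is a nonzero seminorm and vanishes at $(1,\dots,1)$. There is a vector $A^*$ such that
$$\frac{\bar A_m-A^*}{(\log m)^{k-1}}\ \Longrightarrow\ Z,\qquad \mathbb E\,e^{i\xi\cdot Z}=\exp\left(-\frac{2^{k-1}\pi}{(k-1)!}\,\rho(\xi)\right). \tag{3}$$

The proof is in Appendix A.2. The vector $Z$ has a symmetric multivariate Cauchy law, and its entries sum to zero. Checking relevance conservation therefore cannot detect it.

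**Corollary 6 (Normalized maps and single pixels).** In case (b):

1. If $k=1$, then $s_{2,m}$ converges in law to an almost surely positive variable.
2. If $k\ge2$, then $\bar A_m/\|\bar A_m\|_2\Rightarrow Z/\|Z\|_2$. The expected cosine between two independent averages tends to $0$, that is, $\mathbb E s_{2,m}^2\to2$.
3. If $\rho(e_b)>0$, then almost surely the averaged relevance of pixel $b$ has $\limsup=+\infty$ and $\liminf=-\infty$.

*Proof.* For 1, two independent copies of $A^*+Z$ are almost surely different. Both sum to one, so their directions differ. For 2, use continuous mapping, $Z\neq0$ almost surely, and the symmetry of $Z$. For 3, the tail event $\{\limsup_m\bar A_{m,b}\ge t\}$ has positive probability for every $t$ by (3), so it has probability one. The same argument applies to the lower limit. ∎

**The exceptional parameters:** The null set in Theorem 5 cannot be dropped. Take $x=(1,u)$ with $u$ uniform on $(\frac32,\frac52)$, the linear network $z=(x_1-x_2,\,x_2)$ with output $4z_1+z_2$, and $\gamma_1=\gamma_2=1$. Then $A_1=4(1-u)/(2-u)^2$. Two poles coincide, and the average grows at order $m$.

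### 5.1 The pole order of convolutional networks

Consider $n$ convolution layers with $3\times3$ kernels, stride one, no padding and no biases. The input has size $(2n+1)\times(2n+1)$. The input and all layers have $\nu\ge2$ channels. Kernel entries are independent centred Gaussians, with a positive variance that depends only on the layer. All layers use rule (1), and we explain the first output.

The activation $\sigma$ is either a leaky ReLU, or any tame function that is $\mathcal C^1$ near $0$ with $\sigma(0)=0<\sigma'(0)$. This includes GELU, SiLU and tanh. The augmentation adds nondegenerate Gaussian noise.

**Theorem 7 (Divergence at full depth).** With probability at least $1-n2^{1-\nu}$ over the weights, the following holds simultaneously for every $\gamma\in(0,\infty)^n$, including shared values.

(a) The pole order is $k=n$, and
$$\lim_{\eta\to0}\ \limsup_{m\to\infty}\ \Pr\big(s_{1,m}\le\eta(\log m)^{n-1}\big)=0 .$$

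(b) Replace each denominator $D_a$ by $D_a+\epsilon\operatorname{sgn}D_a$, with $\operatorname{sgn}0=1$. There are $\eta>0$ and $m_0$ such that, for all small $\epsilon$,
$$\Pr(s_{1,m}>\eta)\ge\tfrac12\qquad\text{whenever }m_0\le m\le\epsilon^{-n}.$$

The order in (a) is exact: for each fixed $\gamma$, we have $s_{1,m}=O_P((\log m)^{n-1})$ under the joint law of weights and noise.

The proof is in Appendix A.3.

### 5.2 Restoring convergence

Fix an integer $r\ge1$. Let $\psi$ be bounded and odd, with $\psi(t)=1/t$ for $|t|\ge1$ and
$$\int_{-1}^1\big(\psi(t)-1/t\big)\,t^i\,dt=0\quad\text{for all odd }i\text{ with }1\le i<r. \tag{4}$$
An odd polynomial on $(-1,1)$ can satisfy (4), because the resulting linear system has an invertible Gram matrix. For $r=3$ one can take $\psi(t)=3t$ on $(-1,1)$.

Put $\psi_\epsilon(t)=\psi(t/\epsilon)/\epsilon$. Let $A^\epsilon$ be the attribution map computed from the matrices
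$$K^{(l)}+V^{(l)}\operatorname{diag}\big(\psi_\epsilon(\Delta_a)\big).$$
This rule changes (1) only at nearly critical neurons. By Lemma 2 it conserves relevance exactly. It also satisfies the weight-independent bound $\|A^\epsilon\|_1\le(1+\|\psi\|_\infty/(2\epsilon))^n$.

**Theorem 8 (The principal value and its estimation).** In the setting of Theorem 5, for almost every $\gamma$, the limit $A^*=\lim_{\epsilon\to0}\mathbb EA^\epsilon(X)$ exists and does not depend on $\psi$. It is the centring vector in (3), and it equals $\mathbb EA(X)$ if $k=0$. Moreover,
$$\mathbb E\|\bar A^\epsilon_m-A^*\|_2^2=O\big(\epsilon^{2r}+\epsilon^{-k}/m\big).$$
With $\epsilon=m^{-1/(2r+n)}$, the root mean square error is $O(m^{-r/(2r+n)})$.

The proof is in Appendix A.4. The exponent tends to $1/2$ as $r$ grows.

## 6 Comparison with reported convergence speeds

We ran no new experiments. The tables in [1] for gradient times input under Gaussian noise give ratios of medians of $s_{1,m}$. Dividing these ratios expresses each LRP median as a multiple of the median for LRP-$\beta=0$.

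| Network | LRP-$\beta=1$ ($m=25,50,100$) | LRP-$\gamma=100$ ($m=25,50,100$) |
|---|---|---|
| EfficientNet-V2-S | 3.27, 3.27, 3.28 | 1.60, 1.62, 1.70 |
| ResNet-50 | 6.47, 6.45, 6.45 | 1.06, 1.20, 1.83 |
| Swin-V2-Tiny | 7.28, 7.34, 7.31 | 16.7, 21.7, 25.0 |

The multiples are constant for the bounded rule and increase for LRP-$\gamma$. For ResNet-50 the last increase is by a factor $1.52>\sqrt2$. If the reference decays as $m^{-1/2}$, the median error of LRP-$\gamma$ grew when the sample size was doubled. This is consistent with the divergent case, although three sample sizes cannot confirm an asymptotic law.

## 7 Conclusion

For arbitrary weights and almost all parameters, a single integer determines the behaviour of averaged LRP-$\gamma$ maps. They converge for $k=0$, fluctuate indefinitely for $k=1$, and diverge for $k\ge2$. In the last case normalization leaves a sign-symmetric random direction. When neurons with negative net contribution carry relevance, averaging should therefore use a rule without poles, such as LRP-$\beta$, the sign-dependent rule of [10], or the rule of Theorem 8.

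The results have three limitations. The exact law (3) is proved for almost every layer-wise parameter vector; for a shared $\gamma$ we prove the dichotomy of Theorem 3 and the exact order in Theorem 7. The scale $\rho$ depends on the network and can be very small, so divergence may become visible only at large $m$. Finally, the results concern convergence and make no claim about faithfulness.

## A Technical Appendices

### A.1 Proof of Theorem 3

**Lemma 9 (Heavy tails prevent concentration).** Let $A'$ be an independent copy of a random vector $A\in\mathbb R^d$, and form $s_{1,m}$ from copies of $A$. For every $t>0$,
$$\Pr(s_{1,m}\le t/m)\le\left(\frac{d}{m\Pr(\|A-A'\|_\infty>t)}\right)^{1/2}. \tag{5}$$
In particular, if $\Pr(\|A\|_2>t)\ge c\,t^{-1}(\log t)^{j-1}$ for large $t$, then
$$\lim_{\eta\to0}\limsup_m\Pr\big(s_{1,m}\le\eta(\log m)^{j-1}\big)=0.$$

*Proof.* Choose a coordinate $b$ with $\alpha:=\Pr(|A_b-A_b'|>t)\ge\Pr(\|A-A'\|_\infty>t)/d$. Of the $m$ differences in this coordinate, let $N\sim\mathrm{Bin}(m,\alpha)$ exceed $t$ in modulus. Given the moduli, the signs are independent and fair. By Erdős's inequality [22], the sum lies in $[-t,t]$ with conditional probability at most
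$$2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}.$$
Jensen's inequality and $\mathbb E(N+1)^{-1}\le1/(m\alpha)$ give (5).

For the last claim, take $t=\eta m(\log m)^{j-1}$ and use
$$\Pr(\|A-A'\|_\infty>t)\ge\Pr(\|A\|_\infty>2t)\Pr(\|A\|_\infty\le t). \tag{6}$$
∎

**Proof of the theorem.** Regard $A(T(u))$ as a rational function $A(u,\tau)$ of the shared parameter $\tau$. By (2), its product with $\prod_a(\tau-\theta_a)$, taken over all neurons, is a polynomial in $\tau$ with coefficients bounded in $u$.

If $a$ is the first neuron of the whole network with the value $\theta_a(u)$, let $o_a(u)\ge0$ be the order of the pole of $A(u,\cdot)$ at this value. Otherwise put $o_a(u)=0$. Then
$$G(u,\tau)=A(u,\tau)\prod_a(\tau-\theta_a(u))^{o_a(u)}$$
is the quotient of the previous polynomial by a monic polynomial with roots in $[0,1]$. By long division its coefficients are also bounded. Moreover, $G(u,\theta_a(u))\ne0$ whenever $o_a(u)\ge1$.

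All these functions are tame. Up to a null set, the cube splits into finitely many open cells on which each $o_a$ is constant and $G$ and all $\theta_a$ are $\mathcal C^1$. The image of a cell under $\theta_a$ is an interval, and $\theta_a$ has finitely many critical values on the cell. Exclude all these endpoints and critical values. For every remaining $\tau$, almost surely no neuron is critical.

Suppose that $\tau$ lies in none of the intervals with $o_a\ge1$. Then it has positive distance from them, so $A$ is bounded and $s_{1,m}=O_P(m^{-1/2})$. Conservation gives $\|\mathbb EA\|_2\ge d^{-1/2}$, so the same rate holds for $s_{2,m}$.

Otherwise $\theta_a(u_0)=\tau$ at a point $u_0$ of a cell with $o_a\ge1$. All factors $|\tau-\theta_{a'}|$ are at most one, so $\|A\|_2\ge c/|\tau-\theta_a|$ near $u_0$. Since $\nabla\theta_a(u_0)\neq0$, the tail bound follows. Lemma 9 with $j=1$ completes the proof. ∎

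### A.2 Proof of Theorem 5

The following result treats kinks, points with $S_a=0$ and unbounded noise in a single step.

**Known Result 10 (Strict triangulation [18]).** Let $Y$ be a compact tame set, $Y_0\subseteq Y$ a tame subset, and $N\ge1$. There are a finite simplicial complex and a tame homeomorphism $h$ from its union onto $Y$ with these properties:

- $h$ extends to a $\mathcal C^N$ map on a neighbourhood of the complex.
- $h$ is a $\mathcal C^N$ embedding on each open simplex.
- $h^{-1}(Y_0)$ is a union of open simplices.

It will reduce the problem to the next lemma. For $t\in[-1,1]^j$ write $[t]=t_1\cdots t_j$. Let $\iota$ flip the sign of the coordinate of least modulus. Up to a null set, $\iota$ is a measure-preserving involution with $[\iota t]=-[t]$. For Lipschitz $f$ define
$$\operatorname{pv}\!\int\frac f{[t]}=\frac12\int\frac{f(t)-f(\iota t)}{[t]}\,dt .$$
This integral converges absolutely, because
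$$\frac{|t-\iota t|}{|[t]|}\le2\,|[t]|^{1/j-1} \tag{7}$$
and the right side is integrable.

**Lemma 11 (Model integrals).** Let $j\ge1$, let $g,c$ be continuous on $[-1,1]^j$, and put $L=\log(1/\lambda)$. The following limits hold as $\lambda\downarrow0$.

(a) If $F$ is even and continuous with $|F(y)|=O(\min(1,y^2))$, then
$$\frac1{\lambda L^{j-1}}\int g\,F\Big(\frac{\lambda c}{[t]}\Big)dt\ \to\ \frac{2^j}{(j-1)!}\,g(0)|c(0)|\int_0^\infty F(1/y)\,dy .$$

(b) If $g,c$ are Lipschitz, then $\lambda^{-1}\int g\sin(\lambda c/[t])\,dt\to\operatorname{pv}\!\int gc/[t]$.

For $L\ge1$ the left sides are bounded in terms of the sup norms of $g,c$ and, in (b), their Lipschitz constants.

*Proof.* (a) The image of Lebesgue measure under $|[t]|$ has density $2^j(\log(1/s))^{j-1}/(j-1)!$ at $s\in(0,1)$. Given $|[t]|=s$, the vector $(\log(1/|t_i|))_i$ is uniform on the simplex with coordinate sum $\log(1/s)$. Hence $t\to0$ in conditional probability as $s\to0$.

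Substituting $s=\lambda y$, the left side becomes
$$\frac{2^j}{(j-1)!}\int_0^{1/\lambda}\Big(1-\frac{\log y}L\Big)^{j-1}\ \mathbb E\big[g(t)F(c(t)/y)\ \big|\ |[t]|=\lambda y\big]\,dy .$$
The integrand tends to $g(0)F(c(0)/y)$. It is dominated by a multiple of $(1+|\log y|)^{j-1}\min(1,y^{-2})$, which is integrable.

(b) Symmetrizing under $\iota$ turns the left side into
$$\frac1{2\lambda}\int\left(g(t)\sin\frac{\lambda c(t)}{[t]}-g(\iota t)\sin\frac{\lambda c(\iota t)}{[t]}\right)dt .$$
The bracket is $O(\lambda|t-\iota t|/|[t]|)$. Dominated convergence applies by (7). ∎

**Step 1: Expansion.** For a selection $J$, let $C_J$ be the product $K^{(1)}\cdots K^{(n)}q$ with $K^{(l)}$ replaced by $V^{(l)}\Pi_a$ whenever $a\in J$ lies in layer $l$. It is bounded, tame and independent of $\gamma$. Write $\Delta_J=\prod_{a\in J}\Delta_a$. Since $\operatorname{diag}(1/\Delta_a)=\sum_a\Pi_a/\Delta_a$, Lemma 2 gives
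$$A=\sum_J\frac{C_J}{\Delta_J},\qquad R_J=\sum_{J'\supseteq J}\frac{C_{J'}}{\Delta_{J'\setminus J}}. \tag{8}$$

For fixed $x$, the residue $R_J$ is a rational function of the parameters $\tau_l$ of the layers not met by $J$. It is the zero function only if $C_{J'}(x)=0$ for all $J'\supseteq J$. Indeed, in one layer the neurons with $\Pi_a\ne0$ have distinct values $\theta_a$. The corresponding functions $1/(\tau_l-\theta_a)$, together with $1$, are linearly independent, and so are their products across layers.

**Step 2: Reduction to simplices.** Fix $N\ge p+2$. Let $\Phi(u)$ list all $\theta_a$, all $C_J$ and all indicators $\mathbf 1\{C_J\ne0\}$ at $x=T(u)$. This map is bounded and tame, so it is $\mathcal C^N$ on a tame open set of full measure. Let $Y_0$ be its graph over that set, and apply Known Result 10 to the closure $Y$ of $Y_0$.

Keep the closed $p$-simplices $\Sigma$ whose interiors are mapped into $Y_0$. The $u$-component of $h$ maps these interiors diffeomorphically onto disjoint sets, which cover the cube up to a null set. By change of variables, every expectation becomes a finite sum of integrals over the simplices $\Sigma$. On each $\Sigma$:

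- The density is $\mathcal C^{N-1}$ up to the boundary and positive in the interior.
- All $\theta_a$ and $C_J$ are $\mathcal C^N$ up to the boundary, because they are components of $h$.
- Each $C_J$ vanishes either everywhere or nowhere in the interior, because its indicator is continuous.

Call $J$ *live* on $\Sigma$ if $C_{J'}\not\equiv0$ for some $J'\supseteq J$. Subsets of live selections are live. If $a$ belongs to a live selection, then $\Pi_a\ne0$ throughout the interior. Put
$$F_J=\{u\in\Sigma:\Delta_a(u)=0\text{ for all }a\in J\}.$$

**Step 3: The null set.** Nothing in the triangulation depends on $\gamma$. Almost every parameter vector has the following two properties for all $\Sigma$ and all nonempty $J$.

(R1) Zero is a regular value of $(\Delta_a)_{a\in J}$ on every relatively open face of $\Sigma$, including the interior.

(R2) If $J$ is live and $F_J$ meets the interior, then $F_J$ contains an interior point at which $R_J\ne0$ and no layer outside $J$ has a critical neuron.

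Property (R1) is Sard's theorem. For (R2), fix the parameters of the layers met by $J$, and pick an interior point of $F_J$. By Step 1, almost every choice of the remaining parameters works at this point. The set where (R2) fails is tame, hence measurable, and it is null by Fubini's theorem.

Fix parameters satisfying (R1) and (R2). By (R1), almost surely no neuron is critical.

**Step 4: Localization.** Let $u_0\in\Sigma$, and let $H$ be the set of neurons critical at $u_0$. For each selection $J\subseteq H$, (R1) gives $\mathcal C^N$ coordinates $(t,v)$ near $u_0$ with $t=(\Delta_a)_{a\in J}$. We may include in $v$ all barycentric coordinates that vanish at $u_0$. Locally, membership in $\Sigma$ is then a condition on $v$ alone. In particular, $F_J$ meets the interior whenever it is nonempty.

It follows that $k$ is the largest size of a selection that is live on some $\Sigma$ with $F_J\neq\emptyset$. Such a selection satisfies Definition 4 by (R2) and continuity. Conversely, $R_J=0$ on $\Sigma$ if $J$ is not live, and $\max_{a\in J}|\Delta_a|$ is bounded away from zero on $\Sigma$ if $F_J=\emptyset$.

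Choose a neighbourhood of $u_0$ on which all these coordinate systems are valid and all $\Delta_a$ with $a\notin H$ stay away from zero. Cover each $\Sigma$ by finitely many such *patches*, and take a smooth partition of unity. On one patch, (8) becomes
$$A=\sum_{J\subseteq H}\frac{c_J}{\Delta_J},\qquad c_J=\sum_{J':\,J'\cap H=J}\frac{C_{J'}}{\Delta_{J'\setminus J}}\in\mathcal C^N. \tag{9}$$
Only live $J$ contribute, and these have $|J|\le k$. If $k=0$, then $A=c_\emptyset$ on every patch. This proves (a).

Now let $k\ge1$. If $J\subseteq H$ and $|J|=k$, then $c_J=R_J$: any further nonzero term in (8) would give a live subset $J'\cap H$ of size greater than $k$.

In the coordinates of $J$, write the measure of the patch, including its cutoff, as $g(t,v)\,dt\,dv$. Here $g$ is $\mathcal C^{N-1}$ with compact support. Let $\mu_J=g(0,v)\,dv$, a finite measure on $F_J$. By continuity the limit defining $\rho$ exists and equals
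$$\rho(\xi)=\sum_{\text{patches}}\ \sum_{J\subseteq H,\ |J|=k}\int|\xi\cdot c_J|\,d\mu_J. \tag{10}$$
This is a seminorm, and it is nonzero by (R2). The entries of $R_J$ sum to zero, because the columns of each $M^{(l)}$ sum to one and those of each $V^{(l)}$ sum to zero. Hence $\rho(1,\dots,1)=0$.

**Step 5: Distinct terms do not interact.** Fix $\xi$ and a patch. Integrals below are over the measure of this patch. For live $J\subseteq H$ put
$$Y_J=\frac{\xi\cdot c_J}{\Delta_J},\qquad\phi_J=\min(1,\lambda|Y_J|),\qquad\Lambda=\lambda L^{k-1}.$$
Apply Lemma 11(a) in $t$ and integrate over $v$. This gives $\int\phi_J^2=o(\Lambda)$ if $|J|<k$; for $J=\emptyset$ the integral is $O(\lambda^2)$. If $|J|=k$ and $f$ is continuous, it gives
$$\Lambda^{-1}\int f\phi_J^2\ \to\ \frac{2^{k+1}}{(k-1)!}\int f\,|\xi\cdot c_J|\,d\mu_J. \tag{11}$$

We claim that
$$\int\phi_J\phi_{J'}=o(\Lambda)\qquad\text{for }J\ne J'. \tag{12}$$
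By Cauchy–Schwarz we may assume $|J|=|J'|=k$.

First we show $\mu_J(F_{J'})=0$. The boundary of $\Sigma$ is $\mu_J$-null. Take $a'\in J'\setminus J$. If $J$ contains a neuron $a$ of the same layer, then $\Pi_a$ and $\Pi_{a'}$ are both nonzero in the interior. So $\theta_a\neq\theta_{a'}$ there, and $F_J\cap F_{J'}$ lies in the boundary. Otherwise $J\cup\{a'\}$ is a selection. By (R1), its zero set in the interior is empty or has codimension one in $F_J$.

Next put $f=(1-\operatorname{dist}(\cdot,F_{J'})/\eta)^+$. Then
$$\int\phi_J\phi_{J'}\le\Big(\int f\phi_J^2\int\phi_{J'}^2\Big)^{1/2}+\Big(\int\phi_J^2\int(1-f)\phi_{J'}^2\Big)^{1/2}.$$
Divide by $\Lambda$ and use (11). The second term tends to zero, since $f=1$ on $F_{J'}$. The limit of the first is $O((\int f\,d\mu_J)^{1/2})$, which tends to zero with $\eta$. This proves (12).

**Step 6: The characteristic function.** For complex numbers $\zeta_i$ of modulus one, telescoping gives
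$$\Big|\prod_i\zeta_i-1-\sum_i(\zeta_i-1)\Big|\le\sum_{i<i'}|\zeta_i-1|\,|\zeta_{i'}-1| .$$
Since $|e^{i\lambda Y_J}-1|\le2\phi_J$, equations (9) and (12) imply
$$\int(e^{i\lambda\xi\cdot A}-1)=\sum_J\int(e^{i\lambda Y_J}-1)+o(\Lambda).$$

Apply Lemma 11(a) to the real parts with $F=1-\cos$, for which $\int_0^\infty F(1/y)\,dy=\pi/2$. Apply Lemma 11(b) to the imaginary parts. Summing over patches and using (10), we obtain
$$\mathbb Ee^{i\lambda\xi\cdot A}=1+i\lambda\,\xi\cdot A^*-\frac{2^{k-1}\pi}{(k-1)!}\,\rho(\xi)\,\Lambda+o(\Lambda),$$
where
$$A^*=\sum_{\text{patches}}\ \sum_{J\subseteq H}\int\Big(\operatorname{pv}\!\int\frac{g\,c_J}{[t]}\Big)dv. \tag{13}$$
For $J=\emptyset$ this is an ordinary integral.

Take $\lambda=1/(m(\log m)^{k-1})$, so that $m\Lambda\to1$. Multiply the expansion by $e^{-i\lambda\xi\cdot A^*}$ and raise it to the power $m$. The characteristic functions converge to the one in (3). Since $\rho$ is continuous, Lévy's continuity theorem completes the proof. ∎

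### A.3 Proof of Theorem 7

Call an input $x_0$ a *crossing* if there is a connected path of neurons $a_1,\dots,a_n$, ending at the explained output, such that:

- All entries of $z^{(0)},\dots,z^{(n-1)}$ are nonzero.
- The critical neurons are exactly $a_1,\dots,a_n$.
- The map $x\mapsto(D_{a_1},\dots,D_{a_n})$ is a submersion at $x_0$.

We construct a crossing and then derive the bounds from it.

**Step 1: The event for the weights.** The pre-activations of layer $l$ are
$$h^{(l)}(i,j)=\sum_{i',j'=0}^2W_{i'j'}\,z^{(l-1)}(i+i',j+j'),\qquad W_{i'j'}\in\mathbb R^{\nu\times\nu}.$$
The *window* is the set of positions $\{0,1,2\}^2$. Write the kernel as $B=[W_{00}\,|\,B']\in\mathbb R^{\nu\times9\nu}$. Every $a_l$ will sit at position $(0,0)$, so we identify it with its channel.

Start from $a_n=1$. For $l=n,\dots,1$ require:

(i) All minors of $B$ are nonzero.

(ii) Row $a_l$ of $W_{00}$ has a positive entry. Let $a_{l-1}$ be the first such column.

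(iii) The $8\nu$ vectors $-\operatorname{sgn}(B'_{a_lb})\,(B'_{cb})_{c\ne a_l}\in\mathbb R^{\nu-1}$ lie in no closed half-space bounded by a hyperplane through $0$.

Condition (iii) implies that every vector is a combination of these vectors with strictly positive coefficients.

The index $a_l$ depends only on higher layers. Given those layers, (i) holds almost surely and (ii) fails with probability $2^{-\nu}$. The vectors in (iii) are independent Gaussians. By Wendel's theorem [23], (iii) fails with probability
$$\Pr\big(\mathrm{Bin}(8\nu-1,\tfrac12)\le\nu-2\big)\le e^{-9\nu/4}\le2^{-\nu}.$$
So all conditions hold with probability at least $1-n2^{1-\nu}$. Fix such weights and any $\gamma$.

**Step 2: A crossing for leaky ReLU.** Let $\sigma$ be linear on each half-line with positive slopes, possibly equal. We prove the following claim by induction on $l$.

*Claim.* There is an open set $\Gamma_l\subseteq\mathbb R^\nu$, containing a negative multiple of $e_{a_l}$, such that every array $h$ with $h(0,0)\in\Gamma_l$ equals $h^{(l)}(x)$ for an input $x$ with these properties:

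- All entries of $z^{(0)},\dots,z^{(l-1)}$ are nonzero.
- The critical neurons up to layer $l$ are exactly $a_1,\dots,a_l$.
- The map $(D_{a_1},\dots,D_{a_l},h^{(l)})$ is a submersion at $x$.

For $l=0$ take $h^{(0)}=x$ and $\Gamma_0=\mathbb R^\nu$, and read $\sigma$ as the identity on the input. For the induction step write $a=a_l$.

*The set $\Gamma_l$.* Let $O$ be the open set of window values $\zeta$ with $\zeta(0,0)\in\sigma(\Gamma_{l-1})$ and $B_{ab}\zeta_b<0$ for all $b$. By (ii), a small perturbation of a negative multiple of $e_{a_{l-1}}$ gives an admissible block $\zeta(0,0)$. By (iii), we can complete it to $\zeta\in O$ such that $B\zeta$ is a negative multiple of $e_a$.

The set $B(O)$ is open. With $\kappa=\min_{c,b}|B_{cb}/B_{ab}|$, put
$$\Gamma_l=\{y\in B(O):|y_c|<\kappa(2\tau_l-1)|y_a|\text{ for all }c\ne a\}.$$
If $B\zeta=y\in\Gamma_l$ and $c\ne a$, then $S_c\ge\kappa S_a\ge\kappa|y_a|$. Hence
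$$|\theta_c-\tfrac12|=\frac{|y_c|}{2S_c}<\tau_l-\tfrac12 .$$
So no other channel at position $(0,0)$ is critical.

*Making $a$ critical.* Let $y=h(0,0)\in\Gamma_l$, and choose $\zeta^*\in O$ with $B\zeta^*=y$. Keep the block $\zeta^*(0,0)$ fixed. Let the other $8\nu$ coordinates range over the affine space $E$ on which $B\zeta=y$. On $E$ we have
$$D_a=y_a+\gamma_lP_a,\qquad P_a=\max_I\ell_I,\qquad\ell_I=\sum_{b\in I}B'_{ab}\zeta_b,$$
where $I$ ranges over subsets of these $8\nu$ coordinates.

Put $\alpha=-y_a/\gamma_l>0$. The polyhedron $\{P_a\le\alpha\}\subset E$ contains $\zeta^*$ in its interior. It is bounded, because $Q_a=P_a-y_a$. Take one of its facets, lying in a hyperplane $\{\ell_I=\alpha\}$. On this facet $D_a=0$.

No coordinate $\zeta_b$ vanishes on the whole facet. Otherwise, since $\zeta_b^*\ne0$, there would be a number $s$ with $\ell_I-s\zeta_b=\alpha$ on $E$. The form $\ell_{I^c}+s\zeta_b$ would then be a negative constant on $E$. Both forms would be nonzero vectors in the row space of $B'$. One of them has at least $4\nu-1\ge\nu$ zero coefficients, which contradicts (i).

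So we can choose a point of the facet with all coordinates nonzero. There $D_a$ is locally linear. By convexity, its derivative in the direction of $\zeta^*$ is negative. Thus $dD_a$ does not vanish on $\ker B$.

*Extending beyond the window.* Any window value with $B\zeta=h(0,0)$ extends to an array whose convolution is $h$. To construct it, visit the other positions $(i,j)$ in lexicographic order and solve for the entry at $(i+2,j+2)$, using that $W_{22}$ is invertible. Entries never solved for are set to zero. In particular, the convolution is surjective, and each element of $\ker B$ extends to an element of its kernel. Hence $z^{(l-1)}\mapsto(D_a,h^{(l)})$ is a submersion at our point.

For each coordinate outside the window, some kernel element vanishes on the window but not at that coordinate. By symmetry, suppose the coordinate lies in row $i\ge3$. Set all earlier rows to zero. The constraints on row $i$ read
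$$W_{20}z(i,j)+W_{21}z(i,j+1)+W_{22}z(i,j+2)=0.$$
This recursion can be run in both directions, so any one entry of row $i$ can be prescribed. Later rows are solved as before.

A generic combination of these kernel elements vanishes on the window and nowhere else. Add a large multiple of it to our array. Then all entries are nonzero. At positions other than $(0,0)$, the pre-activations stay fixed while $S\to\infty$. So $\theta\to\frac12<\tau_l$ there, and none of these neurons is critical.

The block at $(0,0)$ still lies in $\sigma(\Gamma_{l-1})$. Applying the induction hypothesis to $\sigma^{-1}(z^{(l-1)})$ proves the claim. The case $l=n$ gives a crossing.

**Step 3: Other activations.** As $\eta\to0$, the function $\sigma_\eta(t)=\sigma(\eta t)/\eta$ converges to $\sigma'(0)t$ in $\mathcal C^1$ on compact sets. The linear network has a crossing by Step 2. By the implicit function theorem, so does the network with activation $\sigma_\eta$ for small $\eta$. Multiplying that input by $\eta$ gives a crossing for $\sigma$, because all contributions are multiplied by $\eta$.

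**Step 4: Lower bounds.** Let $x_0$ be a crossing and $J=\{a_1,\dots,a_n\}$. Near $x_0$,
$$R_J=V^{(1)}e_{a_1}\prod_{l=2}^nV^{(l)}_{a_{l-1}a_l}\ne0 ,$$
so $k=n$.

Let $\tilde A$ be the map with stabilizer $\epsilon\ge0$. Multiply its $l$-th matrix by $D_{a_l}+\epsilon\operatorname{sgn}D_{a_l}$. As $(x,\epsilon)\to(x_0,0)$, all columns except $a_l$ tend to zero. Column $a_l$ tends to the numerator of (1), which is nonzero throughout the window. The product of these limits, applied to $q$, is nonzero. Hence, for small $\epsilon$ and almost every $x$ near $x_0$,
$$\frac{c}{\prod_l(|D_{a_l}|+\epsilon)}\le\|\tilde A(x)\|_\infty\le\frac{c'}{\prod_l(|D_{a_l}|+\epsilon)}. \tag{14}$$

The Gaussian density is positive and $(D_{a_l})_l$ is a submersion. So the law of $(D_{a_l})_l$, restricted to this neighbourhood, dominates a positive multiple of Lebesgue measure on a small cube around $0$.

For $\epsilon=0$, the density of $|[t]|$ from Lemma 11 and (14) give $\Pr(\|A\|_\infty>t)\ge c_1t^{-1}(\log t)^{n-1}$ for large $t$. Lemma 9 proves (a).

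For $\epsilon>0$, consider the event that $X$ is near $x_0$ and $|D_{a_l}|\le(c_2/t)^{1/n}$ for all $l$, with $c_2$ small. By (14),
$$\Pr(\|\tilde A\|_\infty>2t)\ge c_3/t\qquad\text{for }t_0\le t\le c_2\epsilon^{-n}.$$
For large $t_0$, the upper bound in (14) gives $\Pr(\|\tilde A\|_\infty\le t_0)\ge c_4>0$, uniformly in $\epsilon$. Apply (5) and (6) with $t=\eta m$ and $\eta\le c_2$. We obtain
$$\Pr(s_{1,m}\le\eta)\le\big(d\eta/(c_3c_4)\big)^{1/2}\qquad\text{for }t_0/\eta\le m\le\epsilon^{-n}.$$
A small fixed $\eta$ proves (b).

**Step 5: The upper bound.** Fix $\gamma$ and let the weights be random. For a neuron $a$, condition on $X$, on the lower layers, and on the signs of its weights.

If $P_a$ or $Q_a$ is zero, then $|\Delta_a|\ge1-\tau_l$. Otherwise consider the weights with positive contribution. Their Euclidean norm is independent of their direction and of $Q_a$. Its logarithm has a density bounded in terms of $\nu$. So $\log(Q_a/P_a)$ has a bounded conditional density.

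In both cases the conditional probability of $|\Delta_a|<\eta$ is $O(\eta)$, uniformly in the conditioning. Comparing layer by layer with independent uniform variables gives
$$\Pr(|\Delta_J|<\eta)=O\big(\eta(\log(1/\eta))^{n-1}\big)$$
for every selection $J$. By (8), $\Pr(\|A\|_2>t)=O(t^{-1}(\log t)^{n-1})$.

Given the weights, the differences $A-A'$ are independent and symmetric. Truncation at $t$ and Chebyshev's inequality, followed by averaging over the weights, give
$$\Pr(m\,s_{1,m}>t)\le m\,\mathbb E\min\big(1,\|A-A'\|_2^2/t^2\big)=O\big(m\,t^{-1}(\log t)^{n-1}\big).$$
Taking $t$ to be a large multiple of $m(\log m)^{n-1}$ completes the proof. ∎

### A.4 Proof of Theorem 8

Exclude the null sets of Appendix A.2 for every $N$. For the given $r$, use patches with $N\ge p+r+n+2$. When $\epsilon$ is small, $\psi_\epsilon(\Delta_a)=1/\Delta_a$ on a patch for all $a\notin H$. As in (9),
$$A^\epsilon=\sum_{J\subseteq H}c_J\prod_{a\in J}\psi_\epsilon(\Delta_a),$$
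and only terms with $|J|\le k$ contribute. If $k=0$, then $A^\epsilon=A$ almost surely.

**Variance.** Since $\int\psi_\epsilon^2=O(1/\epsilon)$, integrating each term in its own coordinates gives $\mathbb E\|A^\epsilon\|_2^2=O(\epsilon^{-k})$.

**Limit.** The term $J=\emptyset$ does not depend on $\epsilon$. A term with $|J|=j\ge1$ contributes
$$\int G(t)\prod_{i=1}^j\psi_\epsilon(t_i)\,dt,\qquad G(t)=\int g(t,v)\,c_J(t,v)\,dv \tag{15}$$
to the mean. The function $G$ is $\mathcal C^{N-1}$ with compact support.

Symmetrize (15) under $\iota$. We have $|\psi_\epsilon(t)|=O(1/|t|)$ uniformly in $\epsilon$. By (7) and dominated convergence, (15) tends to $\operatorname{pv}\!\int G/[t]$. Thus $\mathbb EA^\epsilon$ tends to the vector (13), whatever the choice of $\psi$.

**Bias.** The Fourier transform of $\psi\in L^2$ is
$$\hat\psi(\omega)=-i\pi\operatorname{sgn}\omega-i\int_{-1}^1\big(\psi(t)-1/t\big)\sin(\omega t)\,dt .$$
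It is bounded. By (4) and Taylor's formula for the sine, the last integral is $O(|\omega|^r)$.

By Plancherel's theorem, (15) equals
$$(2\pi)^{-j}\int\hat G(-\omega)\prod_{i=1}^j\hat\psi(\epsilon\omega_i)\,d\omega.$$
It therefore differs from its limit by $O\big(\epsilon^r\int|\hat G(\omega)|\,|\omega|^r\,d\omega\big)$. This integral is finite because $N-1>r+j$.

Hence $\|\mathbb EA^\epsilon-A^*\|_2=O(\epsilon^r)$. Adding the squared bias and the variance gives the mean square bound. The stated rate follows from $k\le n$. ∎
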